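\documentclass[preprint,10pt,3p]{elsarticle}
\usepackage{amsmath,amsthm,amsfonts,amssymb,enumerate}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\nul}{null}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{On the ranks of the blocks of the inverse of a multiple saddle-point matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study which ranks the blocks of the inverse of a real symmetric multiple saddle-point matrix can have, and which blocks must vanish. For block-tridiagonal saddle-point matrices with nonsingular Schur complements, we give finitely many explicit inequalities that are necessary and sufficient for given block sizes and ranks to occur. For block-arrow saddle-point matrices, and for general symmetric block-tridiagonal matrices, no such description exists once the number of blocks exceeds an absolute constant. Even with that number fixed, the valid linear inequalities are not finitely generated, and it is undecidable whether given linear relations between sizes and ranks force a zero block. Allowing all diagonal blocks to be singular, we also determine the possible zero patterns of the inverse in the block-tridiagonal saddle-point case and, for every bipartite block pattern, the largest rank of each block of the inverse that is compatible with the kernels of the blocks of the matrix.
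\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $\K$ be a real symmetric $\ell\times\ell$ matrix with blocks $K_{ij}\in\R^{n_i\times n_j}$, $1\le i,j\le k$, where $n_i\ge1$. A multiple saddle-point matrix usually has the block-tridiagonal form
\begin{equation}\label{eq:tri}
\K=\begin{bmatrix}
A_1&B_1^T\\ B_1&-A_2&\ddots\\ &\ddots&\ddots&B_{k-1}^T\\ &&B_{k-1}&(-1)^{k-1}A_k
\end{bmatrix},\qquad A_i\succeq0,
\end{equation}
or the block-arrow form
\begin{equation}\label{eq:arrow}
\K=\begin{bmatrix}
A_1&B_2^T&\cdots&B_k^T\\ B_2&-A_2\\ \vdots&&\ddots\\ B_k&&&-A_k
\end{bmatrix},\qquad A_i\succeq0 .
\end{equation}
For $k=3$ these are the two canonical types of double saddle-point matrices, which occur in optimal control, poroelasticity and coupled flow problems \cite{BG26}. General $k$ is treated in \cite{BB26,PP24,SZ19}.

Suppose that $\K$ is invertible, and write $\K^{-1}=(Z_{ij})$ and $r_{ij}=\rank Z_{ij}$. We call the vector of all $n_i$ and all $r_{ij}$, $i\le j$, the \emph{rank profile} of $\K$. Rank deficiency in $\K$ can produce zero blocks in $\K^{-1}$, and these have been used to design preconditioners \cite{B18,EG15,WG20}. For $k=3$, Beik, Greif and Trummer \cite[Theorems 3.2 and 3.4]{BGT24} bound the nullity of $Z_{22}$, and show that $Z_{22}$ and $Z_{23}$ vanish when the leading block is maximally rank deficient. Their results raise two questions. Which conditions on the kernels of the blocks of $\K$ force a block of the inverse to vanish? And what is the complete list of relations that a rank profile satisfies?

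The answer to the second question differs sharply between the two forms. Under the usual assumption that the Schur complements are nonsingular, the profiles of \eqref{eq:tri} are described, for every $k$, by $O(k^2)$ explicit piecewise linear inequalities (Theorem~\ref{thm:profile}). For \eqref{eq:arrow} with a sufficiently large fixed $k$, no finite list of linear inequalities implies all the valid ones, and no algorithm can tell which zero blocks follow from given linear relations (Theorem~\ref{thm:neg}). This holds even if every $A_i$ is positive definite. It also holds for general symmetric block-tridiagonal matrices.

We answer the first question by a min--max formula, valid for both forms and without any assumption on Schur complements (Theorem~\ref{thm:cut}). In the same generality we find all zero patterns that the inverse of \eqref{eq:tri} can have (Theorem~\ref{thm:pattern}). We do not obtain the full set of rank profiles of \eqref{eq:tri} when the Schur complements fail to exist.

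Several earlier results are close to ours. Inverses of scalar tridiagonal matrices are described in \cite{Bar79}, and the prediction of zeros from sparsity alone is surveyed in \cite{Gil94}. Without symmetry, our min--max formula follows from the theory of matrix spaces spanned by rank-one matrices \cite{Edm70,Lov89,Mur00}. What we add is that symmetry and semidefiniteness do not change the answer for saddle-point patterns, although symmetry does for other patterns. K\"uhne and Yashfe \cite{KY22} proved undecidability for dimension conditions on subspace arrangements, with the number of subspaces as part of the input. Here the number of blocks is fixed, and only one linear equation varies. A fixed-size result of a similar kind is known for quantum correlations \cite{FMS21}. For at most five subspaces, the linear inequalities between dimensions are finitely generated \cite{DFZ09}.

Section~\ref{sec:zero} deals with zero blocks when all diagonal blocks may be singular. Section~\ref{sec:schur} gives the complete description of rank profiles, and Section~\ref{sec:neg} proves the two impossibility results. Section~\ref{sec:end} lists some open questions.\\

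\noindent{\bf Notation.} The symbols $\succ0$ and $\succeq0$ mean symmetric positive definite and semidefinite. We write $\ran M$, $\ker M$ and $\nul M=\dim\ker M$. For $\cI,\cJ\subseteq[k]=\{1,\dots,k\}$, the submatrix with block rows $\cI$ and block columns $\cJ$ is $M[\cI,\cJ]$, the complement of $\cI$ is $\cI^c$, and $n_\cI=\sum_{i\in\cI}n_i$. Congruences are modulo $2$. Direct sums of block matrices are taken block by block, so that rank profiles add.

\section{Necessary and sufficient conditions for zero blocks}\label{sec:zero}

Our starting point is the nullity theorem, which we state in terms of ranks.

\begin{proposition}[\cite{FM86,SN04}]\label{prop:nullity}
If $\K$ is invertible, then
\[
\rank\K^{-1}[\cI,\cJ]=\rank\K[\cJ^c,\cI^c]+n_\cI+n_\cJ-\ell .
\]
\end{proposition}

\subsection{What the kernels of the blocks determine}

The \emph{block graph} of $\K$ has an edge $\{i,j\}$ whenever $i\ne j$ and $K_{ij}\ne0$. It is bipartite for both \eqref{eq:tri} and \eqref{eq:arrow}. Let $\mathcal C(\K)$ be the set of symmetric matrices whose blocks have the same kernels as those of $\K$, and whose diagonal blocks have the same inertia as those of $\K$. The subspaces
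\[
R_{ij}=\ran K_{ij}=(\ker K_{ji})^\perp\subseteq\R^{n_i}
\]
are constant on $\mathcal C(\K)$. Thus any hypothesis about semidefiniteness, nullities, or sums and intersections of kernels and ranges of blocks holds either for all of $\mathcal C(\K)$ or for none of it. Define
\begin{equation}\label{eq:cut}
\kappa(\cI,\cJ)=\min_{\Phi\subseteq\cI\times\cJ}\Bigg(
\sum_{i\in\cI}\dim\!\!\sum_{j\in\cJ:\,(i,j)\in\Phi}\!\!R_{ij}
+\sum_{j\in\cJ}\dim\!\!\sum_{i\in\cI:\,(i,j)\notin\Phi}\!\!R_{ji}\Bigg).
\end{equation}

\begin{theorem}\label{thm:cut}
Let $\K$ be symmetric with a bipartite block graph. Then $\mathcal C(\K)$ contains an invertible matrix if and only if $\kappa([k],[k])=\ell$. In that case every invertible $M\in\mathcal C(\K)$ satisfies
\[
\rank M^{-1}[\cI,\cJ]\le\kappa(\cJ^c,\cI^c)+n_\cI+n_\cJ-\ell,
\]
and equality holds for all $\cI,\cJ$ simultaneously on a dense open subset of $\mathcal C(\K)$. In particular, the kernels force $M^{-1}[\cI,\cJ]=0$ if and only if the right-hand side is zero.
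\end{theorem}

\begin{proof}
The set $\mathcal C(\K)$ is open in the linear space $\mathcal L$ of symmetric matrices with $\ran M_{ij}\subseteq R_{ij}$ for all $i,j$. A nonzero polynomial on $\mathcal L$ is nonzero on a dense open set. By Proposition~\ref{prop:nullity}, it therefore suffices to show that
\[
\max_{M\in\mathcal L}\rank M[\cI,\cJ]=\kappa:=\kappa(\cI,\cJ).
\]
For the upper bound, split $M[\cI,\cJ]$ into the blocks in $\Phi$ and the rest. The two terms in \eqref{eq:cut} bound the column rank of the first part and the row rank of the second.

For the lower bound, regard each $\R^{n_i}$ as a subspace of $\R^\ell$. For each $(i,j)\in\cI\times\cJ$, list all pairs $(u,v)$ with $u$ in a fixed basis of $R_{ij}$ and $v$ in a fixed basis of $R_{ji}$. By the matroid intersection theorem \cite{Edm70}, the largest number of pairs with independent $u$'s and independent $v$'s is the minimum, over sublists $X$, of
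\begin{equation}\label{eq:edm}
\rank\{u:(u,v)\in X\}+\rank\{v:(u,v)\notin X\}.
\end{equation}
Given $X$, put $(i,j)$ in $\Phi$ if every basis vector of $R_{ij}$ occurs in a pair of $X$ belonging to $(i,j)$. Otherwise every basis vector of $R_{ji}$ occurs in a pair outside $X$. Hence \eqref{eq:edm} is at least $\kappa$. We obtain independent families $u_a\in R_{i_aj_a}$ and $v_a\in R_{j_ai_a}$, $1\le a\le\kappa$.

Let $F_0=\{a:i_a=j_a\}$. For $a\in F_0$, replace both $u_a$ and $v_a$ by $u_a+\theta v_a$. Both families remain independent for all but finitely many $\theta$, so we may assume that $u_a=v_a$ on $F_0$. Choose $p_a\in\R^{n_{i_a}}$ and $q_a\in\R^{n_{j_a}}$ with $p_a^Tu_b=q_a^Tv_b=\delta_{ab}$, and set
\[
M(t)=\sum_{a\in F_0}t_au_au_a^T+\sum_{a\notin F_0}t_a(u_av_a^T+v_au_a^T)\in\mathcal L,
\qquad G(t)=\big(p_a^TM(t)q_b\big)_{a,b}.
\]
Since $\rank M(t)[\cI,\cJ]\ge\rank G(t)$, it remains to show that $\det G$ is not the zero polynomial.

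For $a\in F_0$ the variable $t_a$ occurs only in the entry $(a,a)$. The coefficient of $\prod_{a\in F_0}t_a$ in $\det G$ is therefore the principal minor on the remaining indices. Split these into $F_1$ and $F_2$ according to the side of the bipartition that contains $i_a$. If $a\in F_1$ and $b\in F_2$, or conversely, then $i_a$ and $j_b$ are on the same side and $G_{ab}=0$. So the minor is the product of the principal minors on $F_1$ and on $F_2$. The first equals $1$ when $t=1$ on $F_1$ and $t=0$ on $F_2$, and the second equals $1$ for the opposite choice. A product of nonzero polynomials is nonzero.
\end{proof}

The proof shows that $\kappa$ can be computed by the matroid intersection algorithm in polynomially many arithmetic operations. For $k=3$ it can be evaluated by hand.

\begin{corollary}\label{cor:three}
Let
\[
\K=\begin{bmatrix}A&B^T&0\\B&-D&C^T\\0&C&E\end{bmatrix}
\]
be symmetric and invertible. Then $\nul Z_{22}=\nul A+\nul E$, and
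\begin{align*}
r_{12}&\le\min\{\rank B,\ \rank[B\ \ C^T]-\nul E\},\\
r_{23}&\le\min\{\rank C,\ \rank[B\ \ C^T]-\nul A\},\\
r_{13}&\le\min\{\rank B-\dim(\ker D\cap\ker C),\ \rank C-\dim(\ker D\cap\ker B^T)\},
\end{align*}
with equality on a dense open subset of $\mathcal C(\K)$.
\end{corollary}

\begin{proof}
The first statement is Proposition~\ref{prop:nullity}. In $\kappa(\{1,3\},\{2,3\})$, the best choice with $(3,2)\in\Phi$ costs $\rank B+\rank[C\ \ E]=\rank B+n_3$. The best choice with $(3,2)\notin\Phi$ costs $\rank[B\ \ C^T]+\rank E$. Subtracting $n_3$ gives the bound on $r_{12}$, and $r_{23}$ is symmetric to it. In $\kappa(\{1,2\},\{2,3\})$, the cases $(2,2)\in\Phi$ and $(2,2)\notin\Phi$ cost $\rank B+\rank[D\ \ C^T]$ and $\rank C+\rank[B\ \ D]$. Now subtract $n_2$.
\end{proof}

If $\nul A=n_2$, we recover the zero blocks $Z_{22}$ and $Z_{23}$ found in \cite{BGT24}.

The bipartite hypothesis cannot be omitted. Let $n_1=2$ and $n_2=\dots=n_5=1$. Let $K_{12},\dots,K_{15}$ be nonzero multiples of $e_1$, $e_2$, $f=e_1+e_2$ and $g=e_1-e_2$. Let $K_{23},K_{44},K_{55}$ be nonzero, and let all other blocks on or above the diagonal vanish. The Schur complement on the first block is a combination of $ff^T$ and $gg^T$, and $f^Tg=0$. Hence $Z_{45}=0$ whenever $\K$ is invertible. However, $Z_{45}\neq0$ for a generic nonsymmetric matrix with the same kernels, and the upper bound in Theorem~\ref{thm:cut} applies to that matrix too. So the bound is positive and is not attained in $\mathcal C(\K)$.

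\subsection{The possible zero patterns}

Zero blocks of the inverse also force one another. For \eqref{eq:tri}, two rules account for all such implications.

\begin{theorem}\label{thm:pattern}
Let $\cZ$ be a set of pairs $(i,j)$ with $1\le i\le j\le k$. There is an invertible matrix \eqref{eq:tri}, of some block sizes, with $\cZ=\{(i,j):i\le j,\ Z_{ij}=0\}$ if and only if the following hold:
\begin{enumerate}[$(a)$]
\item if $(i,j)\in\cZ$, then $(i-2,j)\in\cZ$ and $(i,j+2)\in\cZ$, whenever these indices lie in $[k]$;
\item if $i<h<j$ and $(i,h),(h,j)\in\cZ$, then $(i,j)\in\cZ$;
\item every index occurs in some pair outside $\cZ$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition $(c)$ says that $\K^{-1}$ has no zero block row. For $(a)$, let $x$ be a column in block column $j$ of $\K^{-1}$. Then $x_i=0$, and $(\K x)_h=0$ for $h<i$. The off-diagonal terms cancel in the sum
\[
0=\sum_{h<i}(-1)^{h-1}x_h^T(\K x)_h=\sum_{h<i}x_h^TA_hx_h,
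\]
so $A_hx_h=0$ for $h<i$. Put $y_h=x_h$ if $h<i$ and $h\equiv i$, and $y_h=0$ otherwise. Then $\K y=0$, so $y=0$ and $x_{i-2}=0$. The other half of $(a)$ follows by reversing the order of the blocks.

For $(b)$, let $x$ and $y$ be columns in block columns $j$ and $i$ of $\K^{-1}$, so that $x_h=y_h=0$. Let $\K'$, $x'$, $y'$ be the restrictions to the first $h-1$ blocks. Then $\K'x'=0$, while $\K'y'$ is a coordinate vector in block $i$. The identity $x'^T\K'y'=0$ shows that the corresponding entry of $x_i$ vanishes.

Conversely, assume $(a)$--$(c)$ and fix $(i,j)\notin\cZ$. We construct an invertible matrix \eqref{eq:tri} with blocks of size one at $i,\dots,j$ and empty blocks elsewhere, whose inverse is nonzero at $(i,j)$ and zero on $\cZ$. The direct sum of these matrices proves the theorem, and its block sizes are positive by $(c)$.

All off-diagonal entries of this tridiagonal matrix will be $1$. For $p\le q$, the $(p,q)$ entry of its inverse is nonzero exactly when the principal minors on $i,\dots,p-1$ and on $q+1,\dots,j$ are both nonzero.

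If $j-i$ is odd, take a zero diagonal. The inverse is then nonzero exactly for $p\equiv i$ and $q\equiv j$. These pairs are outside $\cZ$ by $(a)$.

If $j-i$ is even, let $h\equiv i$ be the largest index in $[i,j]$ such that $h=i$ or $(i,h-1)\notin\cZ$. If $h<j$, then $(i,h+1)\in\cZ$, and so $(h+1,j)\notin\cZ$ by $(b)$. Take $A_h=1$ and all other diagonal entries zero. The determinant is $\pm1$. The first minor is nonzero exactly when $p\equiv i$ or $p>h$, and the second exactly when $q\equiv i$ or $q<h$. If such a pair $(p,q)$ were in $\cZ$, then $(a)$ would put $(i,j)$, $(i,h-1)$ or $(h+1,j)$ in $\cZ$, a contradiction.
\end{proof}

\section{Rank profiles when the Schur complements are nonsingular}\label{sec:schur}

Let $\mathcal S_k$ be the class of matrices \eqref{eq:tri} for which
\[
S_1=A_1,\qquad S_{i+1}=A_{i+1}+B_iS_i^{-1}B_i^T\quad(1\le i<k)
\]
are all nonsingular, and hence positive definite. This is the setting of Schur complement preconditioning \cite{PP24,SZ19}. It contains every matrix \eqref{eq:tri} in which $A_1\succ0$ and the $B_i$ have full row rank. By reversing the order of the blocks, the results below also cover a singular leading block, provided that the Schur complements formed from the other end are nonsingular.

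We first remove the blocks of $\K$ from the problem. In this section, spaces and matrices with index $0$ or with an index greater than $k$ are zero.

\begin{proposition}\label{prop:param}
The rank profiles of $\mathcal S_k$ are exactly those of the form
\begin{equation}\label{eq:rij}
r_{ij}=\dim(T_iT_{i+1}\cdots T_{j-1}P_j),\qquad i\le j,
\end{equation}
where the linear maps $T_i:\R^{n_{i+1}}\to\R^{n_i}$ and the subspaces $P_i\subseteq\R^{n_i}$ satisfy
\begin{equation}\label{eq:TP}
P_i+T_iP_{i+1}=\R^{n_i},\qquad T_iT_{i+1}P_{i+2}\subseteq P_i\qquad(1\le i\le k).
\end{equation}
\end{proposition}

\begin{proof}
Let $\K\in\mathcal S_k$. Put $T_i=(-1)^iS_i^{-1}B_i^T$ for $i<k$, $T_k=0$, and $W_i=(-1)^{i-1}Z_{ii}$. In the block factorization $\K=L\Delta L^T$ we have $\Delta_{ii}=(-1)^{i-1}S_i$ and $L_{i+1,i}=-T_i^T$. The upper triangular part of $L^T\K^{-1}=\Delta^{-1}L^{-1}$ gives
\begin{equation}\label{eq:rec}
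Z_{ij}=T_iZ_{i+1,j}\quad(i<j),\qquad S_i^{-1}=W_i+T_iW_{i+1}T_i^T .
\end{equation}
The condition $A_{i+1}=S_{i+1}-T_i^TS_iT_i\succeq0$ says that $S_i^{1/2}T_iS_{i+1}^{-1/2}$ is a contraction. It is therefore equivalent to $T_iS_{i+1}^{-1}T_i^T\preceq S_i^{-1}$, which by \eqref{eq:rec} reads
\begin{equation}\label{eq:W}
W_i\succeq T_iT_{i+1}W_{i+2}(T_iT_{i+1})^T .
\end{equation}
Since $W_k=S_k^{-1}$, downward induction shows that all $W_i$ are positive semidefinite. With $P_i=\ran W_i$, relations \eqref{eq:rec} and \eqref{eq:W} yield \eqref{eq:rij} and \eqref{eq:TP}.

Conversely, assume \eqref{eq:TP}, and let $\Pi_i$ be the orthogonal projector onto $P_i$. For $i=k,\dots,1$ set
\[
W_i=\Pi_i+T_iT_{i+1}W_{i+2}(T_iT_{i+1})^T.
\]
Then $\ran W_i=P_i$, and the second formula in \eqref{eq:rec} defines matrices $S_i\succ0$. Put $B_i^T=(-1)^iS_iT_i$, $A_1=S_1$ and $A_{i+1}=S_{i+1}-T_i^TS_iT_i$. The resulting matrix lies in $\mathcal S_k$ because \eqref{eq:W} holds. By \eqref{eq:rec}, its inverse has diagonal blocks $(-1)^{i-1}W_i$ and ranks \eqref{eq:rij}.
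\end{proof}

Given integers $n_i$ and $r_{ij}$, set $r_{ij}=0$ if $i=0$ or $j>k$, and define
\[
\mu_{ij}=r_{ij}-r_{i-1,j},\qquad m_{ij}=\min\{\mu_{ij},\mu_{i,j+1}\},\qquad
c_j=r_{jj}+r_{j,j+1}-n_j,\qquad c_0=0 .
\]

\begin{theorem}\label{thm:profile}
Integers $n_i\ge1$ and $r_{ij}$ form the rank profile of a matrix in $\mathcal S_k$ if and only if
\begin{align}
&\mu_{ij}\ge\mu_{i,j+2} &&(1\le i\le j\le k),\label{eq:I}\\
&0\le c_j\le c_h+\sum_{i=h+1}^{j}m_{ij} &&(0\le h<j\le k).\label{eq:II}
\end{align}
\end{theorem}

\begin{proof}
Let $T_i$ and $P_i$ be as in Proposition~\ref{prop:param}, and write $P_{ij}=T_i\cdots T_{j-1}P_j$. Then
\[
\mu_{ij}=\dim(P_{ij}\cap\ker T_{i-1}).
\]
Since $P_{i,j+2}\subseteq P_{ij}$, we obtain \eqref{eq:I}. By \eqref{eq:TP}, the space $C_j=P_j\cap T_jP_{j+1}$ has dimension $c_j$, and $T_{j-1}C_j\subseteq C_{j-1}$. The image of $C_j$ in $\R^{n_i}$ lies in $P_{ij}\cap P_{i,j+1}$, so it loses at most $m_{ij}$ dimensions under $T_{i-1}$. Its image in $\R^{n_h}$ lies in $C_h$. This proves \eqref{eq:II}.

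Conversely, assume \eqref{eq:I} and \eqref{eq:II}. By \eqref{eq:I}, the $\mu_{ij}$ are nonnegative and $m_{ij}$ is nonincreasing in $j$. We claim that there are integers $c_{ij}$, $i\le j$, with
\begin{equation}\label{eq:cij}
0\le c_{ij}\le m_{ij},\qquad c_{i,j+1}\le c_{ij},\qquad\sum_{i\le j}c_{ij}=c_j .
\end{equation}
For each $i$, take $m_{ii}$ integer intervals with left endpoint $i$, exactly $m_{ij}$ of which contain $j$, for every $j\ge i$. Start with an empty list. At step $h=1,\dots,k$, add the intervals with left endpoint $h$, and then keep only the $c_h$ intervals of the list that extend farthest to the right (all of them, if there are fewer).

For $j\ge h$, let $f_h(j)$ count the intervals that are kept after step $h$ and contain $j$. Then $f_0=0$ and $f_h(j)=\min\{c_h,f_{h-1}(j)+m_{hj}\}$. Consequently,
\[
f_j(j)=\min_{0\le h\le j}\Big(c_h+\sum_{i=h+1}^jm_{ij}\Big)=c_j
\]
by \eqref{eq:II}. So exactly $c_j$ intervals are kept after step $j$, and all of them contain $j$. If $c_{ij}$ counts those with left endpoint $i$, then \eqref{eq:cij} holds.

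Now let $V_j$ be the vector space whose basis consists of the symbols
\[
x^j_{ia}\quad(i\le j,\ 1\le a\le\mu_{ij}),\qquad y^j_{ia}\quad(i\le j,\ 1\le a\le\mu_{i,j+1}),
\]
where $x^j_{ia}$ and $y^j_{ia}$ are identified for $a\le c_{ij}$. Its dimension is $r_{jj}+r_{j,j+1}-c_j=n_j$. Let $P_j$ be the span of the $x^j_{ia}$. Define $T_j:V_{j+1}\to V_j$ by
\[
x^{j+1}_{ia}\mapsto y^j_{ia},\qquad y^{j+1}_{ia}\mapsto x^j_{ia}\qquad(i\le j),
\]
and let it annihilate the symbols with $i=j+1$. The target symbols exist by \eqref{eq:I}, and the identifications are respected because $c_{i,j+1}\le c_{ij}$. Conditions \eqref{eq:TP} hold by construction. The map $T_h\cdots T_{j-1}$ sends the $x^j_{ia}$ with $i\le h$ to distinct basis vectors and annihilates the others. The image of $P_j$ thus has dimension $\sum_{i\le h}\mu_{ij}=r_{hj}$, and Proposition~\ref{prop:param} completes the proof.
\end{proof}

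When all $Z_{jj}$ are invertible, the conditions reduce to $\mu_{ij}\ge\mu_{i,j+1}$, the classical description of the ranks of products in a chain of linear maps \cite{AD80}. The step of two in \eqref{eq:I}, and the form of \eqref{eq:II}, reflect the singular diagonal blocks.

\begin{corollary}\label{cor:lp}
The rank profiles of $\mathcal S_k$ are the integer points, with all $n_i\ge1$, of a rational polyhedral cone. Given $k$, a pair $(i,j)$, and homogeneous linear equations in the profile with integer coefficients, one can decide in polynomial time whether $Z_{ij}=0$ for every matrix in $\mathcal S_k$ whose profile satisfies the equations.
\end{corollary}

\begin{proof}
Replace each $m_{ij}$ in \eqref{eq:II} by a variable bounded above by $\mu_{ij}$ and $\mu_{i,j+1}$. This gives $O(k^2)$ homogeneous linear inequalities. Add the given equations, the constraints that all block sizes are at least $1$, and the constraint $r_{ij}\ge1$ for the given pair. Any rational solution can be scaled to an integer one, so a counterexample exists exactly when this linear program is feasible.
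\end{proof}

\section{Rank profiles of block-arrow and general block-tridiagonal matrices}\label{sec:neg}

Both parts of Corollary~\ref{cor:lp} fail for two neighboring classes.

\begin{theorem}\label{thm:neg}
There is an integer $k_0$ with the following property. Fix $k\ge k_0$, and consider either the class of matrices \eqref{eq:arrow} with all $A_i\succ0$, or the class of invertible symmetric block-tridiagonal matrices with $k$ block rows. The block sizes are arbitrary. Then:
\begin{enumerate}[$(1)$]
\item For a suitable pair $(i,j)$, no algorithm decides, given finitely many homogeneous linear equations in the profile with integer coefficients, whether $Z_{ij}=0$ for every matrix in the class whose profile satisfies them.
\item The closed convex cone generated by the rank profiles is not polyhedral. Thus no finite set of valid homogeneous linear inequalities implies all the others.
\end{enumerate}
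\end{theorem}

\subsection{Expressing matrix equations by ranks}

A \emph{family} consists of an integer $d$, real matrices $X_0,\dots,X_q$ with $d$ columns, and real matrices $Y_0,\dots,Y_q$ with $d$ rows. Its \emph{data} are $d$ and the numbers $\rho_{\alpha\beta}=\rank X_\alpha Y_\beta$. The next proposition adapts the coordinatization method of von Staudt and von Neumann \cite{vN60}; see \cite{KY22} for a related use.

\begin{proposition}\label{prop:encode}
Let $\cP$ be a finite system of polynomial equations, with integer coefficients, in unknown real square matrices of a common unspecified order. There are an integer $q$, a finite system $\cE$ of homogeneous linear equations in the data with integer coefficients, and for each unknown $M$ a variable $\rho[M]$ among the $\rho_{\alpha\beta}$, such that:
\begin{enumerate}[$(a)$]
\item Every solution of $\cP$ of order $N$ gives a family of orthogonal projectors that satisfies $\cE$, with $d=5N$ and $\rho[M]=\rank M$.
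\item Every family that satisfies $\cE$ gives a solution of $\cP$ of order $d/5$ with $\rank M=\rho[M]$.
\item Suppose that along a sequence of families, $s\to\infty$, $d=O(s)$, and $\cE$ holds up to errors $o(s)$. Then there are matrices of order $d/5+o(s)$ with $\rank M=\rho[M]+o(s)$ that satisfy each equation of $\cP$ up to a matrix of rank $o(s)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By introducing further unknowns, we may assume that all equations have the form
\begin{equation}\label{eq:basic}
M_e=M_aM_b+M_c,
\end{equation}
where the constants $0$ and $I$ are allowed.

We begin with the equations $\rho_{00}=d$ and, for $\alpha\ge1$, $\rho_{\alpha\alpha}=0$ and $\rho_{\alpha0}+\rho_{0\alpha}=d$. The first makes $X_0$ injective and $Y_0$ surjective. The others then say that $\ker X_\alpha=\ran Y_\alpha=:U_\alpha$. Hence
\[
\dim U_\beta=\rho_{0\beta},\qquad\dim(U_\alpha\cap U_\beta)=\rho_{0\beta}-\rho_{\alpha\beta}\qquad(\alpha,\beta\ge1).
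\]
Any subspaces $U_\alpha\subseteq\R^d$ arise in this way: take $X_0=Y_0=I$, let $Y_\alpha$ be the orthogonal projector onto $U_\alpha$, and put $X_\alpha=I-Y_\alpha$.

An inclusion $U_\beta\subseteq U_\alpha$ is the equation $\rho_{\alpha\beta}=0$. Each of the statements $U_\gamma=U_\alpha\cap U_\beta$ and $U_\gamma=U_\alpha+U_\beta$ amounts to two inclusions and one linear equation between dimensions. By enlarging $q$, we can therefore impose any finite set of inclusions and homogeneous dimension equations on subspaces built by sums and intersections.

Require subspaces $V_1,\dots,V_5$ of dimension $N=d/5$ with sum $\R^d$, and put $\Omega_i=\sum_{l\ne i}V_l$. Require a subspace $\Delta$ of dimension $N$ that meets every $\Omega_i$ trivially. It projects isomorphically onto each $V_i$. We can thus choose coordinates $(x_1,\dots,x_5)\in(\R^N)^5$ in which $\Omega_i=\{x_i=0\}$ and $\Delta=\{x_1=\dots=x_5\}$.

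For $i\ne j$ put $L_{ij}(M)=\{x_j=Mx_i\}$. The subspaces of this form are exactly the complements of $V_j$ that contain all $V_l$ with $l\ne i,j$, and this is a condition we can impose. Moreover,
\[
L_{ij}(0)=\Omega_j,\qquad L_{ij}(I)=\Delta+\sum_{l\ne i,j}V_l,
\]
and
\[
\Theta:=\{x_5=x_3+x_4\}=(L_{35}(I)\cap\Omega_4)+(L_{45}(I)\cap\Omega_3).
\]
For each unknown and each ordered pair $i\neq j$, introduce a subspace of the form $L_{ij}(\cdot)$. For distinct $i,j,l$, each of the inclusions
\begin{equation}\label{eq:copy}
L_{ij}(M)\cap L_{jl}(I)\subseteq L_{il}(M'),\qquad L_{li}(I)\cap L_{ij}(M)\subseteq L_{lj}(M')
\end{equation}
is equivalent to $M=M'$. We use them to make all the subspaces that belong to one unknown represent the same matrix. Equation \eqref{eq:basic} is then equivalent to
\begin{equation}\label{eq:mult}
L_{12}(M_b)\cap L_{23}(M_a)\cap L_{14}(M_c)\cap\Theta\subseteq L_{15}(M_e).
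\end{equation}
Finally, if $U_\alpha=\Omega_2$ and $U_\beta=L_{12}(M)$, then $\rho_{\alpha\beta}=\rank M$. This is the variable $\rho[M]$. We have proved $(a)$ and $(b)$.

For $(c)$, write $U\approx U'$ if $\dim(U+U')-\dim(U\cap U')=o(s)$. This equivalence relation is compatible with sums and intersections. The initial equations give $\ker X_\alpha\approx\ran Y_\alpha=:U_\alpha$, so all the conditions imposed above hold up to $o(s)$ dimensions.

Shrink the $V_i$ by $o(s)$ dimensions to make them independent and of equal dimension $N$, and intersect all other subspaces with their sum. Remove $o(s)$ dimensions from $\Delta$ so that it meets each $\Omega_i$ trivially, and add generic vectors until it has dimension $N$. Likewise, add the spaces $V_l$, $l\ne i,j$, to each subspace intended to have the form $L_{ij}(\cdot)$. Modulo these spaces, change it by $o(s)$ dimensions into a complement of $V_j$. It is now exactly of the required form, and no subspace has left its equivalence class.

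In \eqref{eq:copy} and \eqref{eq:mult}, the codimension in the left-hand side of its intersection with the right-hand side is $\rank(M-M')$ and $\rank(M_e-M_aM_b-M_c)$, respectively. These ranks are therefore $o(s)$. Eliminating the auxiliary unknowns preserves this estimate.
\end{proof}

Families occur inside the inverses of both classes of matrices.

\begin{proposition}\label{prop:embed}
Let $k\ge8q+9$. For each class in Theorem~\ref{thm:neg} there are indices $h$, $i_0,\dots,i_q$ and $j_0,\dots,j_q$ with the following properties. For every matrix in the class, the numbers
\begin{equation}\label{eq:data}
d=n_h,\qquad\rho_{\alpha\beta}=r_{i_\alpha j_\beta}
\end{equation}
are the data of a family. Conversely, the data of every family of orthogonal projectors with $d\ge1$ arise in this way.
\end{proposition}

\begin{proof}
In both cases there will be a partition $[k]=\cI\cup\{h\}\cup\cJ$ with $i_\alpha\in\cI$, $j_\beta\in\cJ$ and $\K[\cI,\cJ]=0$. All nonzero blocks of $\K[\cJ^c,\cI^c]$ then lie in block row $h$ or block column $h$, so its rank is at most $2n_h$. By Proposition~\ref{prop:nullity}, $\K^{-1}[\cI,\cJ]$ has rank at most $n_h$. It therefore factors through $\R^{n_h}$, which proves the first assertion.

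For the converse, all blocks will have order $d$. In the arrow case take $h=1$, $i_\alpha=\alpha+2$ and $j_\beta=\beta+q+3$. Set $B_{i_\alpha}=X_\alpha$ and $B_{j_\beta}=Y_\beta$, and let the other $B_i$ be zero. Take $A_i=I$ for $i\ge2$ and $A_1=kI-\sum_iB_i^TB_i\succ0$. The Schur complement on the first block is $kI$, and $Z_{i_\alpha j_\beta}=X_\alpha Y_\beta/k$.

In the tridiagonal case, surplus blocks can be decoupled, so assume that $k=8q+9$. Let all blocks next to the diagonal be $I$. The diagonal blocks, and the blocks of a matrix $x\in\R^{\ell\times d}$, are listed in order in the following table:
\[
\begin{array}{l|c|c|c}
&\text{for }\alpha=0,\dots,q&\text{position }h&\text{for }\beta=0,\dots,q\\\hline
\text{diagonal of }\K&-X_\alpha,\ 0,\ X_\alpha,\ 0&I&0,\ Y_\beta,\ 0,\ -Y_\beta\\
\text{blocks of }x&I,\ X_\alpha,\ -I,\ 0&I&0,\ -I,\ Y_\beta,\ I
\end{array}
\]
Direct multiplication shows that $\K x$ has $I$ in position $h$ and zeros elsewhere.

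Let $\cI=\{i<h\}$ and $\cJ=\{j>h\}$. By the three-term recurrence, a null vector of $\K[\cI,\cI]$ with first block $\xi$ has blocks $x_i\xi$, and the last equation requires $x_h\xi=0$. Hence $\K[\cI,\cI]$ is invertible, and so is $\K[\cJ,\cJ]$ by symmetry. The value of $\K x$ shows that the Schur complement on block $h$ is $I$. Thus $\K$ is invertible and $Z_{ij}=x_ix_j^T$ for $i<h<j$. Take for $i_\alpha$ and $j_\beta$ the positions of $X_\alpha$ and $Y_\beta$ in the last row of the table.
\end{proof}

\subsection{Undecidability and infinitely many inequalities}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Each part uses one fixed system $\cP$. We choose $k_0$ so that Proposition~\ref{prop:embed} applies to both, and we read $\cE$ as a system of equations in the profile through \eqref{eq:data}.

\emph{Part $(1)$.} By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat93}, there is an integer polynomial $f$ such that
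\[
\mathcal D=\{\nu\in\mathbb N_0:\ f(\nu,\lambda_2,\dots,\lambda_m)=0\text{ for some }\lambda_2,\dots,\lambda_m\in\mathbb N_0\}
\]
is not decidable.

We also use the finite-dimensional representations of $\mathfrak{sl}_2$ \cite[Sections 6.3 and 7.2]{Hum72}. A triple of matrices with
\begin{equation}\label{eq:sl2}
HE-EH=2E,\qquad HF-FH=-2F,\qquad EF-FE=H
\end{equation}
is, over $\mathbb C$, a direct sum of irreducible triples. There is one irreducible triple for each $\lambda\in\mathbb N_0$. It has order $\lambda+1$ and can be taken real, $\ker E$ is one-dimensional, and $H$ acts on $\ker E$ as $\lambda$. For any triple, therefore, $H|_{\ker E}$ is diagonalizable with eigenvalues in $\mathbb N_0$, and
\begin{equation}\label{eq:trace}
\rank E=\operatorname{trace}(H|_{\ker E}).
\end{equation}

Let $\cP$ have unknowns $\Pi$ and $E_t,F_t,H_t,G_t$ for $0\le t\le m$. Its equations are \eqref{eq:sl2} for each triple $(E_t,F_t,H_t)$, together with
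\begin{gather*}
\Pi^2=\Pi,\qquad E_t\Pi=0,\qquad(I-\Pi)H_t=G_tE_t,\qquad(H_tH_{t'}-H_{t'}H_t)\Pi=0,\\
(H_1-H_0^2)\Pi=0,\qquad f(H_0,H_2,\dots,H_m)\Pi=0,
\end{gather*}
for all $t,t'$, with any fixed order of the factors in $f$. We claim that $\nu\in\mathcal D$ if and only if $\cP$ has a solution with $\Pi\ne0$ and
\begin{equation}\label{eq:nu}
\rank E_1-2\nu\rank E_0+\nu^2\rank\Pi=0 .
\end{equation}

Consider such a solution, and let $U=\ran\Pi$. Then $U\subseteq\ker E_t$ and $H_t(\ker E_t)\subseteq U$. So $U$ is invariant under $H_t$, and \eqref{eq:trace} gives $\rank E_t=\operatorname{trace}(H_t|_U)$. The restrictions $H_t|_U$ commute and are diagonalizable, so they have a common eigenbasis. The eigenvalues $(\lambda_0,\dots,\lambda_m)\in\mathbb N_0^{m+1}$ of each basis vector satisfy $\lambda_1=\lambda_0^2$ and $f(\lambda_0,\lambda_2,\dots,\lambda_m)=0$. The left-hand side of \eqref{eq:nu} is the sum of $(\lambda_0-\nu)^2$ over this nonempty basis. Hence $\lambda_0=\nu$ and $\nu\in\mathcal D$.

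Conversely, let $f(\nu,\lambda_2,\dots,\lambda_m)=0$, and put $\lambda_0=\nu$, $\lambda_1=\nu^2$ and $N=1+\max_t\lambda_t$. Let the $t$th triple act irreducibly on the first $\lambda_t+1$ coordinates of $\R^N$, with $E_te_1=0$, and as zero on the others. Put $\Pi=e_1e_1^T$. Since $(I-\Pi)H_t$ vanishes on $\ker E_t$, a suitable $G_t$ exists. The other equations and \eqref{eq:nu} are immediate. This proves the claim.

Now add to $\cE$ the equation $\rho[E_1]-2\nu\rho[E_0]+\nu^2\rho[\Pi]=0$. Let $Z_{ij}$ be the block whose rank is $\rho[\Pi]$. By Propositions~\ref{prop:encode} and~\ref{prop:embed}, these equations force $Z_{ij}=0$ exactly when $\nu\notin\mathcal D$. An algorithm as in $(1)$ would thus decide $\mathcal D$.

\emph{Part $(2)$.} We exhibit an implication that holds on the closed cone but follows from no linear inequality. This way of disproving polyhedrality is used for entropy functions in \cite{KR13}. Let $\cP$ be the system
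\[
TT'=I,\qquad THT'=H+I+G .
\]
Let $\Gamma$ be the set of points of the closed cone that satisfy $\cE$, and consider the linear functionals
\[
a=d/5-\rho[H],\qquad\delta=\rho[G].
\]

We first show that $a\le0$ at every point of $\Gamma$ with $\delta=0$. Profiles add under direct sums, so such a point is a limit of profiles divided by numbers $s\to\infty$. Proposition~\ref{prop:encode}$(c)$ gives matrices of order $N=O(s)$ for which $TT'-I$ and $THT'-H-I$ have rank $o(s)$, and $\nul H=as+o(s)$. In particular, $T$ and $T'$ have nullity $o(s)$.

For each fixed $j$, the matrices $T(H+jI)T'$ and $H+(j+1)I$ differ by rank $o(s)$. By induction, $\nul(H+jI)=as+o(s)$ for each fixed $j\ge0$. These kernels are independent, so $(t+1)as\le N+o(s)$ for every fixed $t$. Since $N=O(s)$ and $t$ is arbitrary, $a\le0$.

If the closed cone were polyhedral, $\Gamma$ would be generated by finitely many vectors. Each has $\delta\ge0$, and those with $\delta=0$ have $a\le0$. There would then be a constant $C$ with
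\begin{equation}\label{eq:lin}
a\le C\delta\quad\text{on }\Gamma .
\end{equation}

To contradict this, let $b\ge1$, and let $H$ be diagonalizable with eigenvalue $j$ of multiplicity $b-|j|$ for each integer $|j|<b$. The spectrum of $H+I$ is obtained from that of $H$ by removing one copy of each of $1-b,\dots,0$ and adding one copy of each of $1,\dots,b$. Let $C_1$ and $C_2$ be the companion matrices with these two sets of simple eigenvalues. They differ in only one row.

For suitable real $H'$ and invertible real $T$, we may therefore take $H=H'\oplus C_1$ and $H+I=T(H'\oplus C_2)T^{-1}$. Then $G=THT^{-1}-H-I$ has rank one, while $\nul H=b$. By Propositions~\ref{prop:encode}$(a)$ and~\ref{prop:embed}, the cone $\Gamma$ contains a profile with $a=b$ and $\delta=1$. For $b>C$ this violates \eqref{eq:lin}.
\end{proof}

\section{Concluding remarks and open questions}\label{sec:end}

For matrices of either saddle-point form, the zero blocks of the inverse that follow from the kernels of the blocks can all be found by matroid intersection. This gives a way to identify them before a sparse approximate inverse is designed. Relations among the ranks of the blocks of the inverse behave differently. They have a finite description for block-tridiagonal saddle-point matrices with nonsingular Schur complements, and none for block-arrow matrices with sufficiently many blocks.

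Three questions remain. First, the rank profiles of \eqref{eq:tri} are not determined here when the Schur complements fail to exist from both ends. Theorems~\ref{thm:cut} and~\ref{thm:pattern} apply in that case, but the tridiagonal construction of Section~\ref{sec:neg} does not, because it violates the sign pattern. Second, we have not estimated $k_0$, and the smallest number of blocks at which a finite description fails is unknown. Third, Theorem~\ref{thm:neg}$(1)$ concerns implications, and it leaves open whether the validity of a single unconditional linear inequality is decidable.

\begin{thebibliography}{99}

\bibitem{AD80} S. Abeasis and A. Del Fra, Degenerations for the representations of an equioriented quiver of type $A_m$, Boll. Un. Mat. Ital. Suppl. 2 (1980) 157--171.

\bibitem{Bar79} W. W. Barrett, A theorem on inverses of tridiagonal matrices, Linear Algebra Appl. 27 (1979) 211--217.

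\bibitem{BGT24} F. P. A. Beik, C. Greif and M. Trummer, On the invertibility of matrices with a double saddle-point structure, arXiv:2404.17168, 2024.

\bibitem{BB26} L. Bergamaschi and M. Bergamaschi, Block diagonal preconditioners for arrow-shaped multiple saddle-point linear systems, arXiv:2610.17940, 2026.

\bibitem{B18} S. Bradley, Ideal preconditioners for saddle point systems with a rank-deficient leading block, arXiv:1807.08590, 2018.

\bibitem{BG26} S. Bradley and C. Greif, Classification of double saddle-point systems, arXiv:2605.14157, 2026.

\bibitem{DFZ09} R. Dougherty, C. Freiling and K. Zeger, Linear rank inequalities on five or more variables, arXiv:0910.0284, 2009.

\bibitem{Edm70} J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: Combinatorial Structures and Their Applications, Gordon and Breach, 1970, pp. 69--87.

\bibitem{EG15} R. Estrin and C. Greif, On nonsingular saddle-point systems with a maximally rank deficient leading block, SIAM J. Matrix Anal. Appl. 36 (2015) 367--384.

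\bibitem{FM86} M. Fiedler and T. L. Markham, Completing a matrix when certain entries of its inverse are specified, Linear Algebra Appl. 74 (1986) 225--237.

\bibitem{FMS21} H. Fu, C. A. Miller and W. Slofstra, The membership problem for constant-sized quantum correlations is undecidable, arXiv:2101.11087, 2021.

\bibitem{Gil94} J. R. Gilbert, Predicting structure in sparse matrix computations, SIAM J. Matrix Anal. Appl. 15 (1994) 62--79.

\bibitem{Hum72} J. E. Humphreys, Introduction to Lie Algebras and Representation Theory, Springer, 1972.

\bibitem{KR13} T. Kaced and A. Romashchenko, Conditional information inequalities for entropic and almost entropic points, IEEE Trans. Inform. Theory 59 (2013) 7149--7167.

\bibitem{KY22} L. K\"uhne and G. Yashfe, Representability of matroids by $c$-arrangements is undecidable, Israel J. Math. 252 (2022) 95--147.

\bibitem{Lov89} L. Lov\'asz, Singular spaces of matrices and their application in combinatorics, Bol. Soc. Brasil. Mat. 20 (1989) 87--99.

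\bibitem{Mat93} Yu. V. Matiyasevich, Hilbert's Tenth Problem, MIT Press, 1993.

\bibitem{Mur00} K. Murota, Matrices and Matroids for Systems Analysis, Springer, 2000.

\bibitem{vN60} J. von Neumann, Continuous Geometry, Princeton University Press, 1960.

\bibitem{PP24} J. W. Pearson and A. Potschka, On symmetric positive definite preconditioners for multiple saddle-point systems, IMA J. Numer. Anal. 44 (2024) 1731--1750.

\bibitem{SZ19} J. Sogn and W. Zulehner, Schur complement preconditioners for multiple saddle point problems of block tridiagonal form with application to optimization problems, IMA J. Numer. Anal. 39 (2019) 1328--1359.

\bibitem{SN04} G. Strang and T. Nguyen, The interplay of ranks of submatrices, SIAM Rev. 46 (2004) 637--646.

\bibitem{WG20} M. Wathen and C. Greif, A scalable approximate inverse block preconditioner for an incompressible magnetohydrodynamics model problem, SIAM J. Sci. Comput. 42 (2020) B57--B79.

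\end{thebibliography}
\end{document}
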